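# On the Learnability of Pairwise Loss Functions without Re-scoring the Past

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which pairwise loss functions can be learned online when the score, embedding or cluster given to a point is final. The standard all-pairs regret applies the current hypothesis to every earlier point, including those the learner has discarded. We keep its benchmark but charge the learner for the outputs it actually issued. We prove a dichotomy for all bounded symmetric losses over finitely many labels. If a single rule turns label probabilities into near-optimal outputs for all populations at once, then $\tilde O(\sqrt n)$ regret is achievable on arbitrary streams with no buffer. Otherwise the regret is linear, even against two hypotheses and even when the label distribution of every instance is known. We locate the boundary for standard problems in ranking, metric learning and clustering. Finally, we give an efficient buffer-free algorithm with dimension independent regret for the pairwise logistic loss.

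## 1. Introduction

In many learning problems a hypothesis acts on single points but is judged on pairs. A ranker gives each point a score and pays for misordered pairs. A metric learner gives each point an embedding and pays when distances disagree with labels. A clustering algorithm pays for pairs that it wrongly joins or separates.

The online theory of such problems was developed by Zhao et al. (2011), Wang et al. (2012) and Kar et al. (2013). In their model the current hypothesis is evaluated on all pairs formed by the new point and an earlier one. Kar et al. showed that a buffer of $s$ points gives all-pairs regret $O(n\sqrt{\log n/s}+\sqrt n)$, and asked what can be achieved with constant buffers. Later work removed the large buffer for the square loss (Gao et al., 2013) and for risk bounds on i.i.d. streams (Yang et al., 2021).

This accounting re-scores the past for free. A system that has discarded a point cannot apply a new hypothesis to it, and retains only the output issued at the time. Risk scores are acted upon when issued, and retrieval systems compare new embeddings with stored ones produced by older models (Shen et al., 2020). The penalty that such a system really pays is the pairwise loss of its issued outputs. We ask when this can be kept close to the penalty of the best fixed hypothesis.

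We answer this question for all bounded symmetric losses with finitely many labels. Call a loss *population-free* if an optimal output for a point can be chosen from its own label distribution, without knowing the population it will be compared with. Population-free losses admit $\tilde O(\sqrt n)$ regret, and all other losses force regret $\Omega(n)$.

The lower bound is the main difficulty. A loss may have many optimal solutions, and a learner could try to move among them as the stream drifts. For losses on triples this strategy can succeed (Section 4.1). For pairs we rule it out by a *reciprocity* argument. Low regret forces the marginal cost of adding one population to another to be symmetric in the two. This makes the optimal risk a quadratic form, after which a single optimal rule can be extracted from the learner.

Earlier work on non-additive objectives gives sufficient conditions and individual impossibility results (Mannor et al., 2009; Even-Dar et al., 2009; Rakhlin et al., 2011), or guarantees for i.i.d. streams (Kotłowski et al., 2024). Mathieu et al. (2010) study competitive ratios for online correlation clustering. Bayes-optimal scorers for ranking losses have been computed in the batch setting (Menon & Williamson, 2014; Uematsu & Lee, 2015; 2017). We know of no earlier characterization of the present problem.

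**Our Contributions**:

(a) We give a buffer-free learner with $\tilde O(\sqrt n)$ regret for every population-free loss.

(b) We prove that every other loss forces linear regret.

(c) We derive sharp thresholds. For example, the concordance index is learnable with three grades but not with four, and inner product embeddings need one dimension per class.

(d) We classify the convex Lipschitz surrogates for AUC. The hinge loss is not learnable, whereas the logistic loss is learnable against linear scorers in $\mathbb R^d$ with $O(d\log^2 n)$ memory.

## 2. Problem Setup

Let $\mathcal Y$ be a set of $K\ge2$ labels and $\mathcal A$ an arbitrary set of outputs, which we call *actions*. A loss $\ell(a,y;a',y')\in[0,1]$ is assumed symmetric under exchanging $(a,y)$ with $(a',y')$. A distribution in place of an argument denotes an expectation, with all arguments independent. The class $\mathcal H$ consists of maps from an instance space $\mathcal X$ to $\mathcal A$.

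At each step $t=1,\dots,n$, the learner sees $x_t$, issues an action $a_t$, and then sees $y_t$. It may randomize, and it knows $n$ and $\mathcal H$. The stream is arbitrary but fixed in advance. The penalty and regret are
$$
\mathcal P(a)=\sum_{t=2}^n\frac1{t-1}\sum_{\tau<t}\ell(a_t,y_t;a_\tau,y_\tau),\qquad \mathfrak R_n=\mathcal P(a)-\inf_{h\in\mathcal H}\mathcal P(h),
$$
where $\mathcal P(h)$ uses the actions $h(x_t)$. The benchmark $\inf_h\mathcal P(h)$ is that of Kar et al. (2013). If $U_m$ denotes the total loss of the pairs $\tau<t\le m$, summation by parts gives
$$
\mathcal P=\sum_{m=2}^n\frac{U_m}{m(m-1)}+\frac{U_n}{n}.\tag{1}
$$

One restriction is needed. A learner can attain perfect AUC on any stream by placing each new score between all earlier negatives and all earlier positives (Byrne, 2016). This uses $n$-bit scores that record the past labels. We therefore consider *concise* learners, whose actions at horizon $n$ lie in a finite set $\mathcal A_n$ with $\log|\mathcal A_n|=o(n)$. For a continuous loss on a compact metric action space, rounding shows that this costs only $o(n)$ regret.

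A *type* is a distribution $p\in\Delta(\mathcal Y)$. Given a finite set $P$ of types, a *population* is a distribution $\nu\in\Delta(P)$. A *rule* $\rho$ assigns to each type a finitely supported distribution on actions. Define
$$
\mathcal L_\nu(\rho)=\sum_{p,q\in P}\nu_p\nu_q\,\ell(\rho(p),p;\rho(q),q),\qquad V(\nu)=\inf_\rho\mathcal L_\nu(\rho),
$$
$$
\Gamma(\ell)=\sup_{P\text{ finite}}\ \inf_\rho\ \sup_{\nu\in\Delta(P)}\big(\mathcal L_\nu(\rho)-V(\nu)\big).
$$
The loss is **population-free** if $\Gamma(\ell)=0$. This is a static property of the loss, involving neither a stream nor a hypothesis class.

Sections 3 and 4 prove the two halves of the dichotomy. Section 5 applies it to concrete losses, and Section 6 treats convex surrogates on the real line.

## 3. Regret Bounds for Population-free Loss Functions

As in the analysis of Kar et al. (2013), we reduce pairs to single points by freezing one argument. Here the frozen point may arrive later than the other, so it must be part of the function class:
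$$
\mathcal G=\{(x,y)\mapsto\ell(h(x),y;h(x'),y'):\ h\in\mathcal H,\ x'\in\mathcal X,\ y'\in\mathcal Y\}.
$$
Let $\mathcal G_n$ be a set of $N$ functions with values in $[0,1]$ that covers $\mathcal G$ to within $n^{-1/2}$ in the supremum norm. For finite problems one can take $N\le K|\mathcal H||\mathcal X|$.

**Theorem 1.** *For every loss $\ell$ there is a rule $\rho$ with which Algorithm 1 uses $n^{O(K)}$ distinct actions and satisfies, on every stream,*
$$
\mathbb E\,\mathfrak R_n\le\Gamma(\ell)\,n+O\Big(\sqrt{n\,(K\log n+\log N)}\Big).
$$

Let $\Pi$ be the set of types whose entries are multiples of $1/(Kn)$. Let $\rho$ be a rule on $\Pi$, and $\mathcal A_\rho$ the set of actions it uses. The algorithm monitors a family $\mathcal F$ of tests, one for each $(a',y')\in\mathcal A_\rho\times\mathcal Y$ and one for each $g\in\mathcal G_n$:
$$
f_{a',y'}(x,p,a,y)=\ell(a,y;a',y')-\ell(\rho(p),p;a',y'),\qquad f_g(x,p,a,y)=g(x,p)-g(x,y).
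$$

> **Algorithm 1. FTA: Forecast, Then Act**
>
> Set $c_f=0$ for all $f\in\mathcal F$. At step $t$:
> 1. Form probability weights $\omega_f\propto\exp\big(c_f\sqrt{2\log|\mathcal F|/t}\big)$.
> 2. Let $F(p,y)=\sum_f\omega_f\,f(x_t,p,\rho(p),y)$. Find $\pi\in\Delta(\Pi)$ with $\mathbb E_{p\sim\pi}F(p,y)\le1/n$ for all $y$.
> 3. Draw $p_t\sim\pi$ and issue $a_t\sim\rho(p_t)$.
> 4. Observe $y_t$ and add $f(x_t,p_t,a_t,y_t)$ to each $c_f$.

The tests ensure that both the learner and the hypotheses can be evaluated as though the labels were drawn from the forecasts $p_t$. For such labels the rule $\rho$ is nearly optimal, whichever forecasts were made. This technique comes from outcome indistinguishability and omniprediction for pointwise losses (Gopalan et al., 2023; Okoroafor et al., 2025), and we apply it once to each argument. The proof is in Appendix A.

The algorithm stores counters and no instances, though the number of counters can be large. Its $\sqrt n$ rate cannot be improved in general, because the loss $\frac12(\mathbf 1[a\ne y]+\mathbf 1[a'\ne y'])$ is population-free and encodes ordinary binary prediction.

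## 4. Linear Lower Bounds for All Other Loss Functions

We now state our main result.

**Theorem 2.** *Suppose $\Gamma(\ell)>0$. Then there are a finite set $\mathcal X$, a type $p(x)$ for each $x\in\mathcal X$, a class of two hypotheses and a constant $c>0$ with the following property. For every concise learner and all large $n$, there is a sequence $x_1,\dots,x_n$ such that, with independent labels $y_t\sim p(x_t)$,*
$$
\mathbb E\,\mathfrak R_n\ge cn .
$$

The learner may know $p(\cdot)$ and have unlimited memory and time. Call a loss *learnable* if every problem with finite $\mathcal X$ and $\mathcal H$ has a concise learner with worst-case expected regret at most $o(n)$.

**Corollary 3.** *A loss is learnable if and only if it is population-free. In that case every finite problem admits regret $O(\sqrt{n\log n})$.*

The proof of Theorem 2 rests on a property of the all-pairs penalty. The first $\delta n$ points interact with one another with total weight about $\delta n$, but with later points with weight about $\delta n\log(1/\delta)$.

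Suppose these points come from a population $\nu$. The learner must treat them optimally for $\nu$, since the stream may continue unchanged. If the stream instead switches to $\nu'$, the benchmark can fit the early points to an optimal solution for $\nu'$. Comparing the two shows that adding $\nu'$ to an optimal solution for $\nu$ costs no more than the reverse. Exchanging roles gives equality, and we deduce that $V$ is a quadratic form.

This does not yet give a rule. We build one inductively, by placing a new type at the very start of the stream and offering the previous solution as a hypothesis. The complete proof is in Appendix B.

### 4.1. Discussion on the scope of the dichotomy

Two examples show that the setting matters. In both, actions and labels lie in $\{0,1\}$, bars denote averages, and $s_t=\sum_{\tau\le t}y_\tau$.

*The converse is special to pairs.* Consider the symmetrization of the triple loss $1+a_1a_2-a_1(1+y_2y_3)/2$. Its mean is minimized at $\bar a=(1+\bar y^2)/4$. On populations of the two deterministic types, a fixed rule makes $\bar a$ affine in $\bar y$, so no rule is nearly optimal for all of them. However, the target count $c_t=(t+s_t^2/t)/4$ has increments in $[0,1/2]$. A learner that plays 1 whenever its count is below the target stays within 1 of it. Its average loss on each prefix of length $m$ is then within $O(1/m)$ of optimal, which gives $O(\log n)$ all-triples regret.

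*The converse uses the online penalty.* Suppose only the final sum $U_n$ were scored, at a known horizon. Take $(a-y+\frac12)(a'-y'+\frac12)$, rescaled to $[0,1]$. Before rescaling, $V=(\frac12-\bar y)_+^2$, so this loss is not population-free by Lemma 4(b) below. Yet a learner that keeps its count of ones near $(s_t-n/2)_+$ is asymptotically optimal at time $n$.

## 5. Applications

The following lemma makes Corollary 3 easy to apply. Let $\ell^*(p,q)=\inf_{a,a'}\ell(a,p;a',q)$.

**Lemma 4.**

*(a) If some rule attains $\ell^*(p,q)$ for all types $p,q$, then $\Gamma(\ell)=0$.*

*(b) If $\Gamma(\ell)=0$, then $V$ is a quadratic form on every $\Delta(P)$.*

*(c) Consider three types. Suppose that for any two of them, $p$ and $q$, some rule attains $\ell^*(p,p)$, $\ell^*(q,q)$ and $\ell^*(p,q)$ together. Suppose also that the total excess over $\ell^*$ of the three distinct pairs is bounded away from zero over all triples of actions. Then $\Gamma(\ell)>0$.*

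*Proof.* Part (a) is immediate. For (b), $V$ is a uniform limit of the quadratic forms $\nu\mapsto\mathcal L_\nu(\rho)$. In (c), $V$ equals $\sum\nu_p\nu_q\ell^*(p,q)$ on the edges of the simplex and exceeds it at the center. A quadratic form is determined by its values on the edges, so $V$ is not one. ∎

Bounded losses below are understood to be rescaled to $[0,1]$.

**Ranking**: let $\mathcal Y=\{1,\dots,K\}$, $\mathcal A=\mathbb R$, and
$$\ell=\tfrac12\mathbf 1[y\ne y']\big(1-\operatorname{sgn}(a-a')\operatorname{sgn}(y-y')\big).$$
This is the AUC loss for $K=2$ and the loss behind the concordance index in general. *It is learnable if and only if $K\le3$.*

A pair is treated optimally when $a-a'$ has the sign of $\beta(p,q)=\mathbb P[y>y']-\mathbb P[y<y']$. For $K\le3$, put $u(p)=p_2+p_3$ and $v(p)=p_1+p_2$. Then $\beta(p,q)=u(p)v(q)-v(p)u(q)$, so the rule $u/(u+v)$ satisfies Lemma 4(a). This ordering is known from Uematsu & Lee (2015). For $K\ge4$, take the non-transitive dice
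$$p=(\tfrac25,0,\tfrac35,0),\qquad q=(0,1,0,0),\qquad r=(\tfrac35,0,0,\tfrac25).$$
Here $\beta(p,q)=\beta(q,r)=1/5$ and $\beta(r,p)=1/25$. No three scores respect this cycle, and the loss between equal types does not depend on the scores. Lemma 4(c) applies.

**Metric learning**: let $\mathcal A$ be the unit ball of $\mathbb R^d$. Take the hinge loss, which is $\|a-a'\|^2$ if $y=y'$ and $(2-\|a-a'\|^2)_+$ otherwise. *In every dimension, it is learnable if and only if $K=2$.*

The optimal distance is 0 when $\langle p,q\rangle>1/2$ and $\sqrt2$ when $\langle p,q\rangle<1/2$. Both are optimal in case of equality. For $K=2$, we send each type to one of two points at distance $\sqrt2$ according to its likelier label. For $K\ge3$, take
$$p=(\tfrac23,\tfrac13,0),\qquad q=(1,0,0),\qquad r=(\tfrac23,0,\tfrac13).$$
All inner products among these exceed $1/2$, except $\langle p,r\rangle=4/9$. The optimal distances violate the triangle inequality, and Lemma 4(c) applies by compactness.

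**Clustering**: let actions be cluster names, and charge 1 when exactly one of $a=a'$ and $y=y'$ holds. This is the loss behind the Rand index. The same rule and the same three types show that *it is learnable if and only if $K=2$.*

**Similarity learning**: let $\mathcal A$ be the unit ball of $\mathbb R^d$ and $\ell=(\langle a,a'\rangle-\mathbf 1[y=y'])^2$. *This loss is learnable if and only if $d\ge K$.*

If $d\ge K$, the rule $\rho(p)=p$ predicts the conditional mean of every pair. If $d<K$, consider $d+1$ deterministic types. The kernel $\mathbf 1[y=y']$ then has eigenvalues $\nu_1,\dots,\nu_{d+1}$, while $\langle a,a'\rangle$ has rank at most $d$. The Eckart–Young theorem gives $V(\nu)\ge\min_i\nu_i^2$. Equality holds on sending the lightest class to 0 and the others to orthonormal vectors. Thus $V$ is not quadratic.

## 6. BFR: Buffer-Free Ranking with Convex Surrogates

Online AUC maximization is usually carried out with a convex surrogate. Let $\mathcal Y=\{0,1\}$, $\mathcal A=\mathbb R$, and
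$$
\ell(a,y;a',y')=y(1-y')\phi(a-a')+y'(1-y)\phi(a'-a),
$$
where $\phi\ge0$ is convex and $\phi(u)<\phi(0)$ for some $u>0$. This loss is unbounded and needs a separate argument. In this section a learner is concise if $B_n^2\log(2|\mathcal A_n|)=o(n)$, where $B_n\ge1$ bounds the loss on $\mathcal A_n$.

Say that $\phi$ has a *logit link* if there is a constant $\gamma$ such that, for every $r$, the point $u=\gamma r$ minimizes $e^r\phi(u)+\phi(-u)$. This condition also arises in the batch theory (Menon & Williamson, 2014; Uematsu & Lee, 2017). The logistic loss $\log(1+e^{-u})$ satisfies it with $\gamma=1$. The hinge loss used by Zhao et al. (2011) and the square loss used by Gao et al. (2013) do not, as their minimizers are $\operatorname{sgn}r$ and $\tanh(r/2)$.

**Theorem 5.** *If $\phi$ has no logit link, there are two linear scorers on $\mathbb R^4$ against which every concise learner has worst-case expected regret $\Omega(n)$.*

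**Theorem 6.** *Suppose $\phi$ is Lipschitz and has a logit link. On every stream in the unit ball of $\mathbb R^d$, and for all linear scorers $\mathbf w$ simultaneously, the deterministic Algorithm 2 satisfies*
$$
\mathcal P(a)-\mathcal P(\mathbf w)\le O\big((\|\mathbf w\|+\log n)\sqrt n\,\log n\big),
$$
*with a constant depending only on $\phi$. For the logistic loss it stores $O(d\log^2n)$ numbers and uses $O(d\log^2n+\log^3n)$ arithmetic operations per step.*

Rescale scores so that $\gamma=1$. Assume $n\ge3$, let $\Lambda=\log n$, and let $\sigma$ be the sigmoid. The algorithm uses a continuous feature map $\Phi$ on $[-\Lambda,\Lambda]$ with $\|\Phi\|\le1$, specified in Appendix D. It is an instance of defensive forecasting (Vovk et al., 2005).

> **Algorithm 2. BFR: Buffer-Free Ranking**
>
> Set $\mathbf Q_0=0$. At step $t$:
> 1. Let $\mathbf v_t(a)=\Phi(a)\otimes(x_t,1,a/\Lambda)$ and $f(a)=\langle\mathbf Q_{t-1},\mathbf v_t(a)\rangle$.
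> 2. If $f(\Lambda)\ge0$, issue $a_t=\Lambda$. Else if $f(-\Lambda)\le0$, issue $a_t=-\Lambda$. Otherwise issue a point with $|f(a_t)|\le1$, found by bisection.
> 3. Set $\mathbf Q_t=\mathbf Q_{t-1}+(y_t-\sigma(a_t))\,\mathbf v_t(a_t)$.

Rounding the issued scores to multiples of $1/n$ makes this learner concise at a cost of $O(1)$. Hence a convex Lipschitz surrogate is learnable exactly when it has a logit link. The proofs are in Appendices C and D.

The bound of Kar et al. (2013) needs a buffer of nearly linear size to come within $\tilde O(\sqrt n)$ of the same benchmark. The two guarantees concern different quantities, however. Theirs charges a linear hypothesis on re-scored points, and ours charges the issued scores, which need not be linear in $x_t$.

## 7. Conclusion

We showed that a bounded pairwise loss can be learned without re-scoring exactly when its optimal outputs can be chosen independently of the population. In that case, forecasting the label of each point is enough and no buffer is needed. In every other case, drift in the instances forces linear regret regardless of memory.

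Several questions remain. When $\Gamma(\ell)>0$, Theorem 1 bounds the limiting regret per step by $\Gamma(\ell)$, but the constant in Theorem 2 is not explicit. It would be useful to know its optimal value, and how fast a limited budget for re-scoring reduces it. Losses of order three and higher require a different characterization. Finally, our results do not settle the constant buffer question in the original model with free re-scoring.

## A. Proof of Theorem 1

**Choice of the rule.** Every type is within $\ell_1$ distance $1/n$ of $\Pi$, and $|\Pi|\le(e(n+1))^K$. Take a rule on $\Pi$ that is within $\Gamma(\ell)+n^{-1/2}$ of optimal for all populations. Replace each $\rho(p)$ by the empirical distribution of $s$ independent draws from it.

Each quantity $\ell(\rho(p),p;\rho(q),q)$ acquires a bias of at most $1/s$. By McDiarmid's inequality, it deviates from its mean by more than $n^{-1/2}$ with probability at most $2e^{-s/(2n)}$. A union bound with $s=O(n\log|\Pi|)$ gives a rule with $|\mathcal A_\rho|=n^{O(K)}$ and
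$$\mathcal L_\nu(\rho)\le V(\nu)+\epsilon\quad\text{for all }\nu\in\Delta(\Pi),\qquad\epsilon=\Gamma(\ell)+3n^{-1/2}.$$

**Control of the tests.** Each test takes values in $[-1,1]$ and has mean zero when $a\sim\rho(p)$ and $y\sim p$. Thus for any type $q$, a nearest $p\in\Pi$ satisfies $\mathbb E_{y\sim q}F(p,y)\le1/n$. The minimax theorem provides the distribution required in step 2.

Exponential weights with the stated step sizes has regret $O(\sqrt{m\log|\mathcal F|})$ at every time $m$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3). Its expected gain per step is at most $1/n$. Hence the largest counter $Z_m$ after $m$ steps satisfies
$$\mathbb EZ_m\le1+O\big(\sqrt{m\log|\mathcal F|}\big).\tag{2}$$

**Comparison on a prefix.** With all sums over $t,\tau\le m$, define
$$
S(a)=\sum\ell(a_t,y_t;a_\tau,y_\tau),\qquad \tilde S(\rho)=\sum\ell(\rho(p_t),p_t;\rho(p_\tau),p_\tau),
$$
$$
S(h)=\sum\ell(h(x_t),y_t;h(x_\tau),y_\tau),\qquad \tilde S(h)=\sum\ell(h(x_t),p_t;h(x_\tau),p_\tau).
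$$
For fixed $\tau$, replacing every $(a_t,y_t)$ in the first argument by $(\rho(p_t),p_t)$ lowers the sum over $t$ by the counter of $f_{a_\tau,y_\tau}$. For fixed $t$, making the same replacement in the second argument lowers the sum over $\tau$ by an average of counters. Therefore $S(a)\le\tilde S(\rho)+2mZ_m$. The same two replacements with the tests $f_g$ give
$$\tilde S(h)\le S(h)+2m\big(Z_m+2m/\sqrt n\big).$$

Let $\nu$ be the empirical distribution of $p_1,\dots,p_m$. The empirical law of $h(x_t)$ given $p_t$ is a rule, so
$$\tilde S(\rho)=m^2\mathcal L_\nu(\rho)\le m^2(V(\nu)+\epsilon)\le\tilde S(h)+\epsilon m^2.$$
Removing the diagonal terms, we obtain for all $h$
$$2\big(U_m(a)-U_m(h)\big)\le4mZ_m+(\epsilon+4/\sqrt n)\,m^2+m.$$
Substituting this into (1) and using (2), with $\log|\mathcal F|=O(K\log n+\log N)$, completes the proof. ∎

## B. Proof of Theorem 2

We assume that the conclusion fails and show that $\Gamma(\ell)=0$. The assumption reads as follows.

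**(∗)** For every finite $\mathcal X$, every $p(\cdot)$, every two hypotheses and every $w>0$, some concise learner has, for infinitely many $n$, expected regret at most $wn$ on all instance sequences.

### B.1. Removing the labels

Fix the instances, and let the labels $y_t\sim p_t=p(x_t)$ be independent. The *mean penalty* $\bar{\mathcal P}$ is the penalty with each $y_t$ replaced by $p_t$. For a fixed hypothesis, $\mathbb E\mathcal P(h)=\bar{\mathcal P}(h)$.

**Lemma 7.** *If a learner uses actions in $\mathcal A_n$, on which the loss lies in $[0,B]$, then*
$$\mathbb E|\mathcal P(a)-\bar{\mathcal P}(a)|=O\big(B\sqrt{n\log(K|\mathcal A_n|)}\big).$$

*Proof.* For each $(a',y')\in\mathcal A_n\times\mathcal Y$, the sums
$$\sum_{t\le m}\big[\ell(a_t,y_t;a',y')-\ell(a_t,p_t;a',y')\big]$$
form a martingale with increments bounded by $B$. By the Azuma–Hoeffding inequality, their largest absolute value $Z_m$ has mean $O(B\sqrt{m\log(K|\mathcal A_n|)})$. Replacing labels in one argument at a time changes $2U_m$ by at most $2mZ_m+Bm$. Now apply (1). ∎

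### B.2. From learners to paths

Fix a finite set $P$ of types, and write $e_p$ for the population concentrated on $p$. A *state* is a finitely supported nonnegative measure $M$ on $P\times\mathcal A$. Define the symmetric bilinear form
$$\langle M,M'\rangle=\sum M(p,a)\,M'(q,a')\,\ell(a,p;a',q).$$
A *$\nu$-state* is a state whose marginal on $P$ is $\nu$. Thus $V(\nu)$ is the infimum of $\langle\mu,\mu\rangle$ over $\nu$-states. This also defines $V$ on unnormalized marginals, where it is homogeneous of degree two. A $\nu$-state $\mu$ is *$\eta$-optimal* if $\langle\mu,\mu\rangle\le V(\nu)+\eta$.

A *schedule* consists of rational times $0=t_0<t_1<\dots<t_k=1$ and populations $\nu_1,\dots,\nu_k$ with rational entries. A *path* for the schedule is a nondecreasing family of states $(M_t)_{0\le t\le1}$ with $M_0=0$, whose marginal grows at rate $\nu_j$ on $(t_{j-1},t_j]$. A *step path* grows on each such interval at the rate of a fixed $\nu_j$-state $\kappa_j$.

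Let $\lambda$ be the measure $dt/t^2$ on $(0,1]$ plus a unit atom at 1. The continuous analogue of (1) is
$$J(M)=\int\langle M_t,M_t\rangle\,d\lambda(t)\in[0,2].$$

**Lemma 8.** *Assume (∗). For every schedule, step path $C$ and $\eta>0$, there is a path $M$ such that $J(M)\le J(C)+\eta$ and $M_{t_1}/t_1$ is $\eta$-optimal.*

*Proof.* By a small perturbation, we may assume that the states $\kappa_j$ of $C$ have rational weights. Fix $w\in(0,1)$ and a $w$-optimal $\nu_1$-state $\kappa^*$ with rational weights.

Instances are triples $x=(p,a,a')$, with $p(x)=p$, $h_0(x)=a$ and $h_1(x)=a'$. Let $\xi_1$ be the law in which $p\sim\nu_1$ and, given $p$, the actions $a$ and $a'$ are drawn independently from $\kappa^*$ and $\kappa_1$. For $j\ge2$, let $\xi_j$ be the law with $(p,a')\sim\kappa_j$ and $a=a'$. Let $\mathcal X$ be the union of their supports.

Choose an integer $b$ such that all $b\xi_j$ are integer valued. A *$j$-block* is a list of $b$ instances with empirical law $\xi_j$. Take the learner from (∗) and a large horizon at which its guarantee holds. Ignoring $O(1)$ final steps, we may suppose that each $nt_j$ is a multiple of $b$. We use two streams:

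- Stream I consists only of 1-blocks.
- Stream II has $j$-blocks during the steps $(nt_{j-1},nt_j]$.

At the end $nt$ of each block, let $M_t$ put mass $1/n$ on each $(p_\tau,a_\tau)$ with $\tau\le nt$, and interpolate linearly. This gives random paths $M^{\rm I}$ and $M^{\rm II}$, for the constant schedule $\nu_1$ and the given schedule respectively.

For $m\ge2$ and $t\in[(m-1)/n,m/n]$, the number $n^2\langle M_t,M_t\rangle$ is within $O(bm)$ of $2U_m$ computed with types in place of labels. The integral of $1/t^2$ over this interval is $n/(m(m-1))$. Hence (1) gives
$$\bar{\mathcal P}=\tfrac n2J(M)+O(b\log n).$$
The same formula applies to hypotheses. The path of $h_1$ on Stream II is $C$, and that of $h_0$ on Stream I is $t\kappa^*$. By Lemma 7, for large $n$,
$$\mathbb EJ(M^{\rm II})\le J(C)+3w,\qquad\mathbb EJ(M^{\rm I})\le2V(\nu_1)+5w.$$

The function $e(t)=\mathbb E\langle M^{\rm I}_t,M^{\rm I}_t\rangle-t^2V(\nu_1)$ is nonnegative and 2-Lipschitz, and $e(0)=0$. It follows that
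$$e(t_1)^2/4\le\int_0^1e\,dt\le\int e\,d\lambda\le5w.$$
The streams agree up to step $nt_1$, so $M^{\rm I}_{t_1}$ and $M^{\rm II}_{t_1}$ have the same law. The nonnegative variable $\zeta=\langle M^{\rm II}_{t_1},M^{\rm II}_{t_1}\rangle-t_1^2V(\nu_1)$ therefore has mean at most $5\sqrt w$. Consequently some realization satisfies
$$J(M^{\rm II})+w^{-1/4}\zeta\le J(C)+8w^{1/4}.$$
For this realization, $J(M^{\rm II})\le J(C)+8w^{1/4}$ and $\zeta\le10w^{1/4}$. Taking $w$ small proves the lemma. ∎

### B.3. Reciprocity

**Lemma 9.** *Assume (∗). There is a symmetric bilinear form $G$ with coefficients in $[0,1]$ such that $V(\nu)=G(\nu,\nu)$ for all $\nu$.*

*Proof.* For rational populations define
$$D_\eta(\nu;\nu')=\inf\{\langle\mu,\mu'\rangle:\ \mu\text{ an }\eta\text{-optimal }\nu\text{-state},\ \mu'\text{ a }\nu'\text{-state}\}.$$
Let $D$ be its increasing limit as $\eta\downarrow0$. For fixed $\mu$, the infimum over $\mu'$ is linear in $\nu'$ with coefficients in $[0,1]$. Hence $D(\nu;\cdot)$ is concave and 1-Lipschitz in the $\ell_1$ norm.

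*Step 1: $D$ is symmetric.* Use the schedule with $\nu$ on $(0,\delta]$ and $\nu'$ on $(\delta,1]$. Direct integration gives
$$\int\min(t,\delta)^2\,d\lambda=2\delta,\qquad I_1:=\int\delta(t-\delta)_+\,d\lambda=\delta\log\frac1\delta.$$
Put $I_2=\int(t-\delta)_+^2\,d\lambda$. Choose an $\eta$-optimal $\nu'$-state $\kappa'$ and a $\nu$-state $\kappa$ with $\langle\kappa,\kappa'\rangle\le D(\nu';\nu)+\eta$. Their step path satisfies
$$J(C)\le2\delta+2I_1\big(D(\nu';\nu)+\eta\big)+I_2\big(V(\nu')+\eta\big).$$
Let $M$ be the path from Lemma 8. For $t>\delta$, the state $M_t-M_\delta$ has marginal $(t-\delta)\nu'$, and $M_\delta/\delta$ is $\eta$-optimal. Thus
$$J(M)\ge2I_1D_\eta(\nu;\nu')+I_2V(\nu').$$
Since $J(M)\le J(C)+\eta$, letting $\eta\to0$ yields
$$D(\nu;\nu')\le D(\nu';\nu)+\frac1{\log(1/\delta)}.$$
Now let $\delta\to0$ and exchange $\nu$ with $\nu'$. This proves symmetry. In particular, $D$ is Lipschitz in its first argument as well.

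*Step 2: $2D$ is the directional derivative of $V$.* This is the usual envelope argument. Using states of the form $c\mu+s\mu'$, we have for all $c,s>0$
$$V(c\nu+s\nu')\le V(c\nu)+2cs\,D(\nu;\nu')+s^2.\tag{3}$$
Conversely, take $s\le1$ and an $s^2$-optimal state with marginal $\nu+s\nu'$. Split it as $\mu+s\mu'$, where $\mu$ is a $\nu$-state and $\mu'$ is a $\nu'$-state, by keeping its conditional action laws. By (3) and nonnegativity of the loss, $\mu$ is $4s$-optimal. Hence
$$V(\nu+s\nu')+s^2\ge V(\nu)+2sD_{4s}(\nu;\nu').$$
Together these bounds give
$$\lim_{s\downarrow0}\frac{V(\nu+s\nu')-V(\nu)}{2s}=D(\nu;\nu').\tag{4}$$
Taking $\nu'=\nu$ and using homogeneity, we get $V(\nu)=D(\nu;\nu)$.

*Step 3: $D$ is bilinear.* For rational $s$, pass from $\nu$ to $\nu+s\nu'$ by adding the terms $s\nu'_qe_q$ one at a time, applying (3) to each. The intermediate marginals tend to $\nu$ as $s\to0$. By (4) and continuity in the first argument,
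$$D(\nu;\nu')\le\sum_q\nu'_q\,D(\nu;e_q).$$
Concavity gives the reverse inequality. By symmetry, $D$ agrees on rational populations with
$$G(\nu,\nu')=\sum_{p,q}\nu_p\nu'_q\,D(e_p;e_q).$$
Since $V$ is an infimum of uniformly Lipschitz functions on $\Delta(P)$, it is continuous, and $V(\nu)=G(\nu,\nu)$ everywhere. ∎

### B.4. Constructing the rule

For states $M,M'$ with marginals $\nu,\nu'$, put
$$[M,M']=\langle M,M'\rangle-G(\nu,\nu').$$
This is a symmetric bilinear form with coefficients in $[-1,1]$. By Lemma 9, $[M,M]$ is the suboptimality of $M$, so it is nonnegative for every state. Expanding $[\mu+\sqrt\epsilon\mu',\mu+\sqrt\epsilon\mu']\ge0$ shows that, for states of mass at most one,
$$[\mu,\mu]\le\epsilon\quad\Longrightarrow\quad[\mu,\mu']\ge-\sqrt\epsilon.\tag{5}$$

Call a list $(\nu_1,\dots,\nu_k)$ of rational populations *compatible* if, for every $\epsilon>0$, there are $\nu_j$-states $\mu_j$ with $[\mu_i,\mu_j]\le\epsilon$ for all $i,j$. Any list of length one is compatible.

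**Lemma 10.** *Assume (∗). If $(\nu_1,\dots,\nu_k)$ is compatible and $\nu_k$ is uniform on $P$, then $(e_p,\nu_1,\dots,\nu_k)$ is compatible for every $p\in P$.*

*Proof.* Fix an integer $R\ge e^8$ and let $\delta=R^{-k}$. Use the schedule with $e_p$ on $(0,\delta]$ and $\nu_j$ on $(\delta R^{j-1},\delta R^j]$. The parameters $\epsilon$ and $\eta$ below are taken sufficiently small in terms of $R$, $k$ and $|P|$.

Take $\nu_j$-states $\kappa_j$ with $[\kappa_i,\kappa_j]\le\epsilon$. The state $\kappa_k$ is the average of its conditional states $\kappa_{k|q}$ over $q\in P$. For fixed $j$, the numbers $[\kappa_{k|q},\kappa_j]$ are at least $-\sqrt\epsilon$ by (5), and their average is at most $\epsilon$. Hence $\kappa_0=\kappa_{k|p}$ satisfies
$$[\kappa_0,\kappa_j]\le\epsilon':=|P|(\epsilon+\sqrt\epsilon)\qquad(1\le j\le k).$$
The step path $C$ of $\kappa_0,\dots,\kappa_k$ therefore has $[C_t,C_t]\le\min(t,\delta)^2+\epsilon't^2$.

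Let $M$ be the path from Lemma 8, and put $\mu_0=M_\delta/\delta$. Since $M_t$ and $C_t$ have equal marginals,
$$[\mu_0,\mu_0]\le\eta,\qquad\int[M_t,M_t]\,d\lambda\le2\delta+2\epsilon'+\eta\le3\delta.$$
For $t\ge\delta$, set $m_t=(M_t-M_\delta)/t$. Then $[M_t,M_t]\ge2\delta t[\mu_0,m_t]+t^2[m_t,m_t]$. Taking $2\sqrt\eta\log(1/\delta)\le1$, we obtain
$$\int_\delta^1\Big(2\big([\mu_0,m_t]+\sqrt\eta\big)+\frac t\delta\,[m_t,m_t]\Big)\frac{dt}t\le4.$$
Both terms of the integrand are nonnegative, the first by (5). The interval $[\delta R^{j-1/2},\delta R^j]$ has measure $\frac12\log R$ under $dt/t$. It thus contains a time $s_j$ with
$$[\mu_0,m_{s_j}]\le\frac4{\log R},\qquad[m_{s_j},m_{s_j}]\le\frac\delta{s_j}.$$

For $i\le j$, the difference $s_jm_{s_j}-s_im_{s_i}=M_{s_j}-M_{s_i}$ is a state. Its suboptimality is nonnegative, so
$$2s_is_j[m_{s_i},m_{s_j}]\le\delta s_i+\delta s_j\le2\delta s_j.$$
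Hence $[m_{s_i},m_{s_j}]\le\delta/s_i\le R^{-1/2}$.

Finally, let $\mu_j$ be $M_{s_j}-M_{\delta R^{j-1}}$ normalized to mass one. This is a $\nu_j$-state within $\ell_1$ distance $2R^{-1/2}$ of $m_{s_j}$. For all $0\le i,j\le k$ we conclude that
$$[\mu_i,\mu_j]\le\eta+\frac4{\log R}+\frac5{\sqrt R},$$
which can be made arbitrarily small. ∎

Start from the list containing only the uniform population, and apply Lemma 10 once for each $p\in P$. For every $\epsilon>0$, this gives $e_p$-states $\mu_p$ with $[\mu_p,\mu_q]\le\epsilon$ for all $p,q$. Let $\rho(p)$ be the action law of $\mu_p$. Then for every $\nu\in\Delta(P)$,
$$\mathcal L_\nu(\rho)-V(\nu)=\sum_{p,q}\nu_p\nu_q[\mu_p,\mu_q]\le\epsilon.$$
As $P$ and $\epsilon$ were arbitrary, $\Gamma(\ell)=0$. This proves Theorem 2. ∎

## C. Proof of Theorem 5

Let $W(r)$ be the set of minimizers of $e^r\phi(u)+\phi(-u)$. It is nonempty and compact because $\phi(u)\to\infty$ as $u\to-\infty$. Let $z\in(0,\infty]$ be the smallest minimizer of $\phi$, with $z=\infty$ if there is none. Then $W(r)\subseteq[-z,z]$, on which $\phi$ is strictly decreasing.

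Suppose $r<r'$, $u\in W(r)$ and $u'\in W(r')$. Adding the two optimality inequalities gives $\phi(u')\le\phi(u)$, so $u\le u'$. Thus $W$ is monotone, and is a single point for all but countably many $r$.

Suppose that $W(x+h+k)+W(x)=W(x+h)+W(x+k)$ for almost all $(x,h,k)$. Then $W$ is affine almost everywhere, as one sees by mollifying, and hence everywhere by monotonicity. Since $W(-r)=-W(r)$, this would give a logit link.

There are therefore $r_1,r_2,s_1,s_2$ for which the sets $W(r_i-s_j)=\{u_{ij}\}$ are single points and
$$\Delta:=u_{11}+u_{22}-u_{12}-u_{21}\ne0.$$
Let $p_i$ and $q_j$ be the types giving label 1 the probabilities $\sigma(r_i)$ and $\sigma(s_j)$. The function
$$g_{ij}(u)=\ell(u,p_i;0,q_j)-\ell(u_{ij},p_i;0,q_j)$$
is convex and nonnegative, and vanishes only at $u_{ij}$. For any reals $\alpha_1,\alpha_2,\beta_1,\beta_2$, some $|\alpha_i-\beta_j-u_{ij}|$ is at least $|\Delta|/4$. So there is a constant $c_0>0$ with
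$$\sum_{i,j}g_{ij}(\alpha_i-\beta_j)\ge c_0.\tag{6}$$

Represent the four types by orthonormal instances in $\mathbb R^4$. For $j=1,2$, Stream $j$ alternates between $p_1$ and $p_2$ for $m=2\lfloor\delta n/2\rfloor$ steps, and then repeats $q_j$. The linear scorer $h_j$ gives $p_i$ the score $u_{ij}$, and gives $q_1$ and $q_2$ the score 0. Couple the two runs of the learner so that they agree during the first $m$ steps.

We compare mean penalties on Stream $j$. Pairs within the first phase cost $h_j$ at most $Cm$, for a constant $C$. On pairs within the second phase $h_j$ is optimal, because $\phi(u)+\phi(-u)\ge2\phi(0)$. For the remaining pairs, apply (6) to each of the $m/2$ consecutive couples of early scores and the two scores issued at a step $t>m$ in the two runs. Lemma 7 then shows that the two expected regrets sum to at least
$$\frac{c_0m}2\log\frac nm-2Cm-o(n).$$
This is $\Omega(n)$ for a small enough constant $\delta$. ∎

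## D. Proof of Theorem 6

**Consequences of the link.** For large $r$ the minimizer of $e^r\phi(u)+\phi(-u)$ is positive. Hence $\gamma>0$, and we may rescale to $\gamma=1$. Let $L$ be the Lipschitz constant of $\phi$ and put $\psi=-\phi'$. Outside a countable set, the first order condition gives
$$\psi(-u)=e^u\psi(u).\tag{7}$$
As $\psi$ is positive on negative arguments, it is positive throughout. It is also nonincreasing, so (7) gives $e^{u-v}\psi(u)\le\psi(v)\le\psi(u)$ for $u<v$. Thus $\psi$ is $L$-Lipschitz, $\phi$ is continuously differentiable, and (7) holds everywhere.

**The features.** We need each function $\chi(a)=\psi(\pm(a-b))$, with $|b|\le\Lambda$, to be within $L/n$ on $[-\Lambda,\Lambda]$ of some $\langle\theta,\Phi(a)\rangle$ with $\|\theta\|\le\Theta=O(L\log n)$.

In general, take the feature map of the kernel $e^{-|a-a'|}$. The squared norm of $\chi$ in its reproducing kernel Hilbert space is
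$$\tfrac12\big(\chi(-\Lambda)^2+\chi(\Lambda)^2\big)+\tfrac12\int_{-\Lambda}^{\Lambda}(\chi^2+\chi'^2)\le L^2(1+2\Lambda).$$

For the logistic loss, where $L=1$, we use the Chebyshev features
$$\Phi(a)=(q+1)^{-1/2}\big(T_0(a/\Lambda),\dots,T_q(a/\Lambda)\big).$$
The sigmoid is analytic and bounded by 1 on the strip $|\operatorname{Im}z|\le\pi/2$. So $z\mapsto\chi(\Lambda z)$ is analytic and bounded by 1 inside the Bernstein ellipse of parameter $\varrho=1+1/\Lambda$. Its Chebyshev truncation at degree $q$ has error at most $2\varrho^{-q}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2), which is below $1/n$ for some $q=O(\log^2n)$. By Parseval's identity the squared coefficients sum to at most 2, so $\Theta=\sqrt{2(q+1)}$ suffices.

With these features, $\mathbf Q_t$ has $(q+1)(d+2)$ entries. The function $f$ is a polynomial of degree at most $q+1$ whose derivative is polynomially bounded in $n$. Bisection therefore takes $O(\log n)$ evaluations, which gives the stated costs.

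**The invariant.** Write $p_t=\sigma(a_t)$. Since $\|\mathbf v_t\|\le\sqrt3$, we always have $|f|\le3n$. If $a_t$ is chosen as an endpoint, then $(y_t-p_t)f(a_t)\le e^{-\Lambda}|f(a_t)|\le3$. Otherwise this product is at most 1. Hence $\|\mathbf Q_t\|^2\le\|\mathbf Q_{t-1}\|^2+9$, and so $\|\mathbf Q_m\|\le3\sqrt m$. For every $\chi$ as above and every $\omega\in\mathbb R^{d+2}$, it follows that
$$\Big|\sum_{t\le m}(y_t-p_t)\,\chi(a_t)\,\langle\omega,(x_t,1,a_t/\Lambda)\rangle\Big|\le\|\omega\|E_m,\qquad E_m=3\Theta\sqrt m+\sqrt3L.\tag{8}$$

**The regret.** Let $\Delta_t=\langle\mathbf w,x_t\rangle-a_t$ and
$$k_{t\tau}(y,y')=y(1-y')\psi(a_t-a_\tau)-y'(1-y)\psi(a_\tau-a_t).$$
Convexity of $\phi$ gives
$$U_m(a)-U_m(\mathbf w)\le\sum_{t,\tau\le m}y_t(1-y_\tau)\psi(a_t-a_\tau)(\Delta_t-\Delta_\tau)=\sum_{t,\tau\le m}\Delta_t\,k_{t\tau}(y_t,y_\tau).$$
By (7), $k_{t\tau}(p_t,p_\tau)=0$. Changing one argument at a time, we get
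$$
\begin{aligned}
k_{t\tau}(y_t,y_\tau)={}&(y_t-p_t)\big[(1-y_\tau)\psi(a_t-a_\tau)+y_\tau\psi(a_\tau-a_t)\big]\\
&-(y_\tau-p_\tau)\big[p_t\psi(a_t-a_\tau)+(1-p_t)\psi(a_\tau-a_t)\big].
\end{aligned}
$$
For the first line, fix $\tau$ and apply (8) to the sum over $t$, with $\omega=(\mathbf w,0,-\Lambda)$. For the second, fix $t$, apply (8) to the sum over $\tau$ with $\omega=(\mathbf 0,1,0)$, and use $|\Delta_t|\le\|\mathbf w\|+\Lambda$. This yields
$$U_m(a)-U_m(\mathbf w)\le2m\,(\|\mathbf w\|+\Lambda)\,E_m.$$
Substituting into (1) proves the theorem. ∎
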